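# Constrained episodic reinforcement learning with small budgets: minimax regret in the knapsack setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular episodic reinforcement learning under hard budgets shared by all $K$ episodes. Existing regret bounds, beginning with that of Brantley et al. (2020), are vacuous unless the smallest budget $B$ exceeds $\sqrt K$. For $S$ states, $A$ actions, horizon $H$, optimal total reward $\mathrm{OPT}$ and step-dependent dynamics, we show that the minimax regret is

$$
\widetilde\Theta\Big(\min\Big\{\mathrm{OPT},\ \sqrt{SAH^2\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{SAH^2/B}\Big\}\Big).
$$

There is no lower-order term, and $K$ and the number of resources enter only through logarithms. For stationary dynamics, $SAH^2$ improves to the optimal $SAH$, at the price of a lower-order term. Both results come from a soft-constraint guarantee in which each error scales with the square root of the quantity it concerns. This guarantee also covers concave objectives and convex constraints.

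## 1 Introduction

Many sequential decision problems offer far more opportunities than resources. A seller may meet a million customers while holding a few hundred items. A robot may run for years while being allowed only a few damaging maneuvers. Exploration draws on the same budget as exploitation, so its cost should be measured against the budget and not against the number of opportunities.

This paper studies the *knapsack setting* of Brantley et al. (2020), in which an unknown MDP is played for $K$ episodes under $d$ hard budgets. Their algorithm reserves order $\sqrt K$ of each budget for estimation error. We show that a reserve of order $\sqrt B$ suffices, and we prove a matching lower bound on the regret. The table compares leading terms for $B\le KH$, with logarithms omitted.

| | Aggregate regret | Regret is $o(KH)$ when |
|---|---|---|
| Brantley et al. (2020, Theorem 5.1) | $\frac{KH}{B}\sqrt{S^2AH^5K}$ | $B\gg\sqrt{S^2AH^5K}$ |
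| Lee et al. (2023) | $\frac{KH}{B}\sqrt{S^2AH^3K}$ | $B\gg\sqrt{S^2AH^3K}$ |
| Liu et al. (2025) with a tightened budget, $d=1$ | $\frac{KH}{B}\sqrt{SAH^3K}$ | $B\gg\sqrt{SAH^3K}$ |
| **Theorem 5.1 below** | $\sqrt{SAH^2\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{SAH^2/B}$ | $B\gg SAH^2$ |

Even when $\mathrm{OPT}=KH$, the last row improves on the third by a factor of order $\sqrt{KH/B}$. In the stationary model of Brantley et al., we save a further $\sqrt H$ in the leading terms. We also strengthen their guarantees for the basic and concave-convex settings (Sections 3 and 4).

Our approach uses no exploration bonus for the transitions. The learner forecasts its own reward and consumption, and a pool of bettors wagers that the forecasts are biased. A potential argument shows that the forecasts can be optimistic on average while the logarithm of each bettor's wealth stays nearly linear in the size of the state-action table. This bounds the error of each forecast relative to its own size.

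**Related work.** For bandits with $n$ arms, Badanidiyuru et al. (2018) proved that the optimal knapsack regret is $\widetilde\Theta(\min\{\mathrm{OPT},\sqrt{n\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{n/B}\})$. Agrawal and Devanur (2014) obtained this rate by optimism with a shrunken budget, a reduction that we also use. To our knowledge, no analogous bound was known for MDPs with unknown transitions.

For soft linear constraints, Efroni et al. (2020) gave $\sqrt K$ bounds, and Liu et al. (2025) reached $\widetilde O(\sqrt{SAH^3K})$ for one constraint. For convex constraints, the sample complexities of Yu et al. (2021) and Miryoosefi and Jin (2022) carry a factor $\min\{d,S\}$. These bounds do not shrink with the constraint thresholds, which is what small budgets require. Without constraints, Zhang et al. (2024) obtained optimal regret for step-dependent dynamics with no lower-order term.

The closest technique is that of Li and Tsuchiya (2026) for unconstrained adversarial MDPs. They feed temporal-difference errors to an online learner over occupancy measures, and they freeze a coarse estimate of the transitions. We borrow both ideas. Their bound scales with $\sqrt K$ and has a large polynomial additive term. Our multiplicative form of the correction adapts to scale and, for step-dependent dynamics, needs no preliminary estimate.

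Our other tools also have precedents. The planner follows Rosenberg and Mansour (2019). Forecasting against a bettor follows Vovk et al. (2005), and bettors are combined by the Prod rule of Cesa-Bianchi et al. (2007). The adaptive weights play the role of the increasing learning rates of Lee et al. (2020). The halving of the step size is in the spirit of the exponential potential of Sinha and Vaze (2024).

## 2 Model and preliminaries

**Constrained Markov decision process.** Each episode starts at a fixed state $s_0$ and lasts $H$ steps. Each step reveals a reward $c_0\in[0,1]$, consumptions $c_1,\dots,c_d\in[0,1]$, and a next state. Their joint law is unknown and depends only on the current *site* $e$. We treat two models, and write $N$ for the number of sites.

- In the **stationary** model, a site is a pair $(s,a)$, so $N=SA$.
- In the **step-dependent** model, a site is a triple $(s,a,h)$, so $N=SAH$.

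The first model is that of Brantley et al. It is contained in the second, so both versions of our upper bounds apply to it. The models coincide for $H=1$, and we assume $H\ge2$ in the first. The true means are $c_i^\star(e)$ and the true transitions are $p^\star(\cdot|e)$.

**Policies and totals.** Let $q_h^\pi(e)$ be the probability that a randomized Markov policy $\pi$ visits $e$ at step $h$. For a given site, a sum over $h$ has $H$ terms in the stationary model and one term in the step-dependent model. Put

$$
q(e)=\sum_hq_h(e),\qquad \langle q,u\rangle=\sum_eq(e)u(e),\qquad v_i(\pi)=\langle q^\pi,c_i^\star\rangle .
$$

For a distribution $p$ and a function $V$ on states, $pV$ is the expectation of $V$ under $p$.

In episode $t$ the learner plays $\pi_t$ and visits $e_{t,1},\dots,e_{t,H}$. We write $C_{k,i}$ for the realized total of $c_i$ over the first $k$ episodes. The results of Sections 3 and 4 also hold with $C_{k,i}$ replaced by $\sum_{t\le k}v_i(\pi_t)$.

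**Objectives.** In the basic setting, the benchmark $\pi^\star$ maximizes $v_0(\pi)$ subject to $v_i(\pi)\le\xi_i$ for $i=1,\dots,d$. We assume feasibility, but not strict feasibility. We report aggregate regrets, which are $k$ times the averages used by Brantley et al.

**Tabular estimates.** Fix $\delta\in(0,1)$, and let

$$
M=100\,SAHK(d+1)/\delta,\qquad L=20\ln M .
$$

Let $n_k(e)$ be the number of visits to $e$ before episode $k$, or $1$ if there are none. To each empirical mean $\hat y$ at $e$ we attach the interval

$$
\big\{y\in[0,1]:\ |\sqrt y-\sqrt{\hat y}|\le\sqrt{L/n_k(e)}\big\}. \tag{1}
$$

This defines $[\underline c_{k,i}(e),\overline c_{k,i}(e)]$ for $0\le i\le d$, and $[\underline p_k(s'|e),\overline p_k(s'|e)]$ for each next state $s'$.

**The error function.** For a sufficiently large absolute constant $\mathsf c$, define

$$
\Delta(y)=\mathsf c\Big(\sqrt{NHL^3\,y}+T_0L^3\Big),\qquad
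T_0=\begin{cases}SAH^2&\text{step-dependent},\\ SAH^3(S+H)&\text{stationary}.\end{cases}
$$

For $a,b\ge0$, write $a\approx b$ if $|a-b|=O\big(\sqrt{NHL^3(a+b)}+T_0L^3\big)$, where $O(\cdot)$ hides only absolute constants. Since $T_0\ge NH$, this implies $\max\{a,b\}\le2\min\{a,b\}+O(T_0L^3)$. Hence $a+b$ may be replaced by $\min\{a,b\}$ in the definition, and any fixed number of such relations may be chained.

## 3 Algorithm and analysis in the basic setting

**Our algorithm.** The algorithm, BetRL, takes a continuous concave function $F:[0,H]^{d+1}\to[0,1]$. It maintains an array $X_h(e,s')$, a weight $w(e)$ for each site, and a step size $\eta$. In episode $k$ it solves the convex program

$$
\begin{aligned}
\max_{x\in\mathcal X_k,\ z}\quad&\eta F(z)-D_w(x\|X)\\
\text{s.t.}\quad&\langle x,\underline c_{k,i}\rangle\le z_i\le\langle x,\overline c_{k,i}\rangle\qquad(0\le i\le d),
\end{aligned}\tag{2}
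$$

where $D_w(x\|X)=\sum_{e,h,s'}w(e)\big(x\ln\frac xX-x+X\big)$. A point of the polytope $\mathcal X_k$ encodes both a policy and a transition model. The solution $(x_k,z_k)$ gives the policy $\pi_k$ and the *forecast* $z_k$. As in Brantley et al., we assume that the program is solved exactly.

After the episode, the bettors' stakes are settled by multiplying entries of $X$. When the bettors have won enough, the algorithm halves $\eta$ and starts a new phase. Appendix A has the full description.

**Optimistic and accurate forecasts.** All our upper bounds use the algorithm only through the following statement.

**Proposition 3.1.** *With probability at least $1-\delta$, for all $k\le K$:*

*(a) $\sum_{t\le k}F(z_t)\ge k\max_\pi F(v(\pi))-M^{-4}$;*

*(b) $\sum_{t\le k}z_{t,i}\approx C_{k,i}$ for every $i=0,\dots,d$.*

**Final guarantee.** The loss in (a) is negligible, and (b) does not depend on $F$. We can therefore encode the constraints by a very steep penalty in $F$, at no statistical cost.

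**Theorem 3.2.** *For a suitable $F$, with probability at least $1-\delta$, for all $k\le K$ and $i\ge1$,*

$$
k\,v_0(\pi^\star)-C_{k,0}\le\Delta\big(k\,v_0(\pi^\star)\big),\qquad C_{k,i}-k\xi_i\le\Delta(k\xi_i).
$$

The proofs are in Appendix B.

**Comparison to earlier results.** Theorem 3.4 of Brantley et al. has leading term $\widetilde O(H^{2.5}S\sqrt{Ak})$. In their model, our leading term is at most $\widetilde O(H\sqrt{SAk})$. The feature needed for knapsacks is that the violation depends on $k$ only through $k\xi_i$. For example, if $\xi_i=0$, the step-dependent version consumes only $\widetilde O(SAH^2)$ of resource $i$ in total.

## 4 Concave-convex setting

**Setting and objective.** Let $f$ be concave and $g$ be convex on $[0,H]^{d+1}$. The benchmark $\pi^\star$ maximizes $f(v(\pi))$ subject to $g(v(\pi))\le0$. Assume that $f$ and $g$ are $1$-Lipschitz for nonzero monotone seminorms $\|\cdot\|_f$ and $\|\cdot\|_g$. Monotone means that $\|y\|\le\|y'\|$ whenever $|y_i|\le|y_i'|$ for all $i$.

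**Our algorithm.** We rescale $f$ and $g$ and run BetRL on a penalized objective, given in Appendix C.

**Guarantee for concave-convex setting.** Let $C_k=(C_{k,i})_{i=0}^d$ and $\boldsymbol\Delta_k=(\Delta(C_{k,i}))_{i=0}^d$.

**Theorem 4.1.** *With probability at least $1-\delta$, for all $k\le K$,*

$$
f(v(\pi^\star))-f(C_k/k)\le\|\boldsymbol\Delta_k\|_f/k,\qquad g(C_k/k)\le\|\boldsymbol\Delta_k\|_g/k .
$$

Theorem 4.1 of Brantley et al. concerns $\|y\|_f=\Lambda|y_0|$ and $\|y\|_g=\Lambda\sum_{i\ge1}|y_i|$. There our bounds are at most $\Lambda\Delta(kH)/k$ and $\Lambda d\Delta(kH)/k$, and they are smaller when the totals are small.

## 5 Knapsack setting

**Setting and objective.** Resource $i$ has a budget $B_i>0$ for the whole run, and $B=\min_iB_i$. A known null action, taken at the start of an episode, makes its reward and consumption zero. The benchmark is

$$
\mathrm{OPT}=K\max\{v_0(\pi):\ v_i(\pi)\le B_i/K\text{ for all }i\ge1\}.
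$$

The learner does not know $\mathrm{OPT}$.

**Our algorithm.** Let $\epsilon=2\Delta(B)/B$. If $\epsilon\ge1$, always take the null action. Otherwise, run the algorithm of Theorem 3.2 with $\xi_i=(1-\epsilon)B_i/K$. If an episode would start with less than $H$ left of some resource, take the null action from then on.

**Guarantee for knapsack setting.** The next two theorems are our main result. They are proved in Appendix D.

**Theorem 5.1.** *The algorithm never exceeds a budget. With probability at least $1-\delta$,*

$$
\mathrm{OPT}-C_{K,0}\le\Delta(\mathrm{OPT})+2\,\mathrm{OPT}\,\frac{\Delta(B)}B .
$$

*In the step-dependent model, the regret is therefore*

$$
\widetilde O\Big(\min\Big\{\mathrm{OPT},\ \sqrt{SAH^2\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{SAH^2/B}\Big\}\Big).
$$

*In the stationary model, it is*

$$
\widetilde O\Big(\sqrt{SAH\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{SAH/B}+SAH^3(S+H)\big(1+\mathrm{OPT}/B\big)\Big).
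$$

**Theorem 5.2.** *Consider either model, with $S\ge16$, $A\ge3$, $H\ge6\log_2S$, and one resource. Let $0<B,R\le KH/6$. For every algorithm that respects the budget $B$, there is an instance with $\mathrm{OPT}=R$ on which*

$$
\mathrm{OPT}-\mathbb E\,C_{K,0}=\Omega\Big(\min\Big\{\mathrm{OPT},\ \sqrt{NH\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{NH/B}\Big\}\Big).
$$

Taking $\delta=1/(2KH)$ turns Theorem 5.1 into a bound in expectation. In the step-dependent model, the two theorems then match up to logarithms throughout the range of Theorem 5.2. In the stationary model, they match when $\min\{B,\mathrm{OPT}\}\ge SAH^5(S+H)^2$, a threshold that does not involve $K$.

**Dynamic policy benchmark.** Take any history-dependent policy that respects the budgets, and average its occupancy measures over the episodes. The average is feasible in the definition of $\mathrm{OPT}$ (Brantley et al., 2020, Lemma D.1). So Theorem 5.1 also holds against the best such policy.

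## 6 Conclusions

With step-dependent dynamics, episodic learning with knapsacks has the same minimax regret, up to logarithms, as bandits with knapsacks with $SAH$ arms and outcomes of size $H$. Budgets polylogarithmic in $K$ suffice for learning.

One gap remains. For stationary dynamics below the threshold of Section 5, our upper and lower bounds can differ by a factor of up to $\sqrt H$. Also, as in Brantley et al., our soft-constraint guarantees allow errors to cancel across episodes.

## Structure of the supplementary material

Appendix A specifies BetRL. Appendices B, C and D analyze the basic, concave-convex and knapsack settings. Appendix E collects concentration tools.

## A Algorithm: formal description

### A.1 The planner's polytope

Bets are placed only at *open* sites.

- In the step-dependent model, every site is always open, and $\alpha_e=1$.
- In the stationary model, a site starts closed, with $\alpha_e=1$. It opens at the start of the first episode $k$ with $\sum_{s'}\underline p_k(s'|e)\ge1-1/H$. From then on, $\alpha_e=1/H$, and $p_e^\circ$ is the fixed distribution proportional to this $\underline p_k(\cdot|e)$.

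For a nonnegative array $x$, write $x_h(e)=\sum_{s'}x_h(e,s')$ and $x(e)=\sum_hx_h(e)$. Where $x_h(e)>0$, define

$$
\tilde p_h(\cdot|e)=(1-\alpha_e)p_e^\circ+\alpha_e\,\frac{x_h(e,\cdot)}{x_h(e)} . \tag{3}
$$

The set $\mathcal X_k$ consists of the arrays for which these kernels lie in the intervals (1) and $(x_h(e))$ is the occupancy measure of a policy under these kernels. Since $x_h(e)\tilde p_h(s'|e)$ is linear in $x$, the interval and flow constraints are linear. The policy is $\pi_h(a|s)\propto x_h(s,a)$. Undefined action distributions and kernels are completed arbitrarily, with kernels inside the intervals.

### A.2 BetRL

Let $\theta_{\max}=1/(3H)$ in the step-dependent model and $\theta_{\max}=1/(8H^2)$ in the stationary model. Put

$$
\Theta=\{0\}\cup\{\pm2^{-r}\theta_{\max}:\ 0\le r\le\lceil\log_2K\rceil\}.
$$

A *bettor* is a pair $j=(u,\theta)$, where $\theta\in\Theta$ and $u$ is one of the $2(d+1)$ sequences $(\underline c_{k,i})_k$ or $(\overline c_{k,i})_k$. There are $J\le M$ bettors. Bettor $j$ has a *stake* $\phi^j_h(s')$ at each visit to an open site, and a *score* $\gamma^j$ for each episode. Both are defined in A.3.

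Let $\Gamma=20NL^2$. Note that $L\le M$ and $2\Gamma\le M^3$. Initially $\eta=M^7$. Each phase starts with $X\equiv1$, $w\equiv M^{-2}$, $G=0$, and the uniform distribution $\lambda$ on bettors. Counts and open sites are kept between phases.

Episode $k$ has five steps.

1. **Plan and play.** Solve (2), set $X\leftarrow x_k$, and play $\pi_k$. In the step-dependent model, draw an action from $\pi_k$ independently for every $(s,h)$ before the episode, and follow this deterministic policy.
2. **Lift.** For each visited open site with $w(e)X(e)<1$, multiply all its entries by a common factor so that $w(e)X(e)=3$. Then, for every visited open site, set $\kappa_e=1/(w(e)X(e))\le1$.
3. **Settle.** For each visit to an open site $e$, with observed next state $\hat s$, let $\phi=\sum_j\lambda_j\phi^j$. Multiply every entry $X_h(e,s')$ by
$$
\frac{\exp\big((1-\alpha_e)\,p_e^\circ\phi_h+\alpha_e\phi_h(s')\big)}{1+\phi_h(\hat s)} . \tag{4}
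$$
4. **Floor and raise.** Add $M^{-20}$ to every entry of $X$. Multiply $w(e)$ by $1+1/(3L)$ at each site lifted in this episode.
5. **Score.** Add $\sum_j\lambda_j\gamma^j$ to $G$. Replace $\lambda_j$ by $\lambda_j(1+\gamma^j)$ and normalize. If $G\ge5\Gamma$, halve $\eta$ and start a new phase.

If (2) is infeasible or a site with $x_k(e)=0$ is visited, all further stakes and scores are zero and play is arbitrary. The proof of Lemma B.2 shows that this does not happen when the intervals are valid.

### A.3 Stakes and scores

Fix a bettor $(u,\theta)$ and an episode, and drop the episode index. Let $U=\sum_hu(e_h)$.

**Step-dependent model.** Let $V_h$ be the value function of $u$ under $\tilde p$ and the drawn deterministic policy, with $V_{H+1}=0$. Let $\mu=V_1(s_0)$ and

$$
Z_h=1+\theta\Big(\sum_{h'<h}u(e_{h'})+V_h(s_h)-\mu\Big)\in[\tfrac23,\tfrac43].
$$

Let $\zeta_h(s')$ be the value that $Z_{h+1}/Z_h$ takes if $s_{h+1}=s'$. The stake at $e_h$ and the score are

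$$
\phi_h(s')=\frac1{1-\frac{\kappa_{e_h}}8\ln\zeta_h(s')}-1,\qquad \gamma=\frac18\ln\big(1+\theta(U-\mu)\big).
$$

**Stationary model.** Let $V_h$ be the value function of $u$ under $\tilde p$ and $\pi_k$. Define

$$
\psi_{e,h}(s')=\theta\big(V_{h+1}(s')-\tilde p_h(\cdot|e)V_{h+1}\big),\qquad
\sigma_{e,h}^2=\tilde p_h(\cdot|e)\psi_{e,h}^2,\qquad
\omega_{e,h}=\frac{x_h(e)}{x(e)} .
$$

At every visit to an open site $e$, the stake is $\phi_h=\kappa_e\psi_{e,h}$ for all $h\in[H]$, whatever the step of the visit. Suppose $e$ is visited $\nu_e$ times. Let $Y_{e,h}$ and $Q_{e,h}$ be the sums of $\psi_{e,h}(\hat s)$ and $\psi_{e,h}(\hat s)^2$ over these visits. The score is $\gamma=Y-3W$, where

$$
Y=\sum_{e\text{ open}}\sum_h\omega_{e,h}Y_{e,h},\qquad
W=\sum_{e\text{ open}}\sum_h\omega_{e,h}\big(Y_{e,h}^2+Q_{e,h}+\nu_e\sigma_{e,h}^2\big).
$$

In both models, $\kappa_e$ is determined by $x_k$ and $w$. Thus every stake is determined before the transition on which it is placed.

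## B Analysis: basic setting (Section 3)

### B.1 The good event

Within a phase, let

$$
\Xi_h(e)=\sum_{\text{settled visits to }e}w(e)\Big(\ln\big(1+\phi_h(\hat s)\big)-p^\star(\cdot|e)\phi_h\Big),
$$

where each term uses the weight and stake of its own visit. We work on the event that the following hold.

- **(G1)** All intervals (1) contain the true values.
- **(G2)** No site with $\max_\pi q^\pi(e)<M^{-2}$ is visited.
- **(G3)** As long as all weights used have been at most $M^{10}$, we have $\Xi_h(e)\le2Lw(e)$ for all $h$ and $e$.
- **(G4)** All applications of Lemma E.2 below succeed.

Condition (G2) fails with probability at most $KN/M^2\le\delta/100$.

For (G3), each bracket $\ell$ in the definition of $\Xi_h(e)$ has conditional exponential moment $\mathbb E\,e^\ell=(1+p^\star\phi_h)e^{-p^\star\phi_h}\le1$. By Jensen's inequality, $\mathbb E\,e^{\beta\ell}\le1$ for $\beta\in[0,1]$. Fix $(h,e)$, a starting episode, and a level $\bar w=2^rM^{-2}\le2M^{10}$ with $r\ge0$. By Ville's inequality, the sum of the terms with weight at most $\bar w$ ever exceeds $\bar wL$ with probability at most $e^{-L}$. Weights do not decrease within a phase. Taking the least level that bounds the weights used so far gives (G3).

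Together with Lemma E.1, conditions (G1), (G3) and (G4) exclude fewer than $M^5$ events, each of probability at most $e^{-L}=M^{-20}$. So the good event has probability at least $1-\delta$.

### B.2 The bettors' scores are paid from the mass

Call $\sum_ew(e)X(e)$ the *mass*.

**Lemma B.1.** *Every score satisfies $|\gamma^j|\le1/2$. Step 3 multiplies each entry by at most $2$, and it decreases the mass by at least $\sum_j\lambda_j\gamma^j$.*

*Proof.* The logarithm of (4) is convex in the stake. The total multiplier of an entry is therefore at most the $\lambda$-average of the multipliers that the individual bettors would produce. It suffices to treat one bettor.

*Step-dependent model.* The bound on $\gamma$ follows from $Z_{H+1}\in[2/3,4/3]$. Fix $e=e_h$, which is visited once. Put $\beta=\kappa_e/8$, $t=\ln\zeta_h(s')\in[-1,1]$, and $y=\beta t$. Then $\phi_h(s')=y/(1-y)$, so $|\phi_h|\le1/7$ and (4) is at most $2$. Moreover,

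$$
e^{\phi_h(s')}\le1+\phi_h(s')+\phi_h(s')^2\le1+y+\tfrac{120}{49}y^2\le1+\beta\big(t+\tfrac{t^2}3\big)\le1+\beta\big(\zeta_h(s')-1\big).
$$

The Bellman equation gives $\tilde p_h(\cdot|e)\zeta_h=1$, and hence $\tilde p_h(\cdot|e)e^{\phi_h}\le1$.

The entries of $e$ are proportional to $\tilde p_h(\cdot|e)$. So the mass $1/\kappa_e$ of this site is multiplied by at most

$$
\frac1{1+\phi_h(s_{h+1})}=1-\beta\ln\frac{Z_{h+1}}{Z_h}.
$$

It falls by at least $\frac18\ln(Z_{h+1}/Z_h)$. These decreases telescope to $\gamma$.

*Stationary model.* Here $|\psi_{e,h}|\le1/(8H)$ and $\sum_e\nu_e\le H$. Thus $|Y|\le1/8$, $W\le3/64$, and $|\gamma|\le1/2$.

Fix a visited open site $e$ and a step $h$ with $x_h(e)>0$, and drop these subscripts from $\kappa,\nu,\alpha,\psi,\sigma$. Let $p'=x_h(e,\cdot)/x_h(e)$. Since $\tilde p_h\psi=0$, equation (3) shows that the exponent in (4) equals $\alpha\kappa(\psi(s')-p'\psi)$. The total multiplier $m(s')$ therefore satisfies

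$$
\ln m(s')\le\ell(s'):=a(s')-\kappa Y_{e,h}+\kappa^2Q_{e,h},\qquad a(s')=\nu\alpha\kappa\big(\psi(s')-p'\psi\big).
$$

We have $|\ell|\le1/2$, so $m\le2$ and $m\le1+\ell+\ell^2$. Also $p'a=0$. Because $\nu\alpha\le1$ and $\alpha p'\le\tilde p_h$, we have $p'a^2\le\nu\kappa^2\sigma^2$. Using $\ell^2\le3(a^2+\kappa^2Y_{e,h}^2+\kappa^4Q_{e,h}^2)$ and $Q_{e,h}\le1/64$, we get

$$
p'm\le1-\kappa Y_{e,h}+3\kappa^2\big(Y_{e,h}^2+Q_{e,h}+\nu\sigma^2\big).
$$

Multiply by $w(e)X_h(e)=\omega_{e,h}/\kappa$, use $\kappa\le1$, and sum over $e$ and $h$. ∎

### B.3 The potential

Let $F_t(x)$ be the maximum of $F(z)$ over the $z$ allowed in (2) in episode $t$. It is concave, takes values in $[0,1]$, and depends only on $(x_h(e))$. It satisfies $F_t(x_t)=F(z_t)$ and, by (G1), $F_t(q^\pi)\ge F(v(\pi))$.

With products taken over the episodes of the current phase, Step 5 gives

$$
e^G\ge\prod_t\Big(1+\sum_j\lambda_{t,j}\gamma_t^j\Big)=\frac1J\sum_j\prod_t(1+\gamma_t^j). \tag{5}
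$$

A bettor with $\theta=0$ has score zero, so $G\ge-\ln J\ge-L$.

**Lemma B.2.** *After every episode, before any reset, all weights are at most $M^{10}$, and every policy $\pi$ satisfies*

$$
\sum_ew(e)q^\pi(e)+\eta\sum_{t\text{ in the phase}}\big(F_t(q^\pi)-F_t(x_t)\big)+G\le\Gamma. \tag{6}
$$

*Proof.* We use induction on the episodes. We may thus assume that the weights were at most $M^{10}$ at the start of every episode so far.

By (G1), $(1-\alpha_e)p_e^\circ\le p^\star(\cdot|e)$. Hence $p^\star(\cdot|e)=(1-\alpha_e)p_e^\circ+\alpha_ep_e^\dagger$ for some distribution $p_e^\dagger$. The array $q_h(e,s')=q_h^\pi(e)p_e^\dagger(s')$ lies in $\mathcal X_k$. With $0\ln0=0$, define

$$
\Psi=\sum_{e,h,s'}w(e)\big(X_h(e,s')-q_h(e,s')\ln X_h(e,s')\big)+\sum_{e,h}q_h(e)\big(2Lw(e)-\Xi_h(e)\big).
$$

For $q\in[0,1]$ we have $X-q\ln X\ge q-q\ln q\ge q$. With (G3), this gives $\Psi\ge\sum_ew(e)q(e)$. At the start of the phase, $\Psi=M^{-2}(HS^2A+2LH)\le2$. We now bound each change of $\Psi$.

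*Opening a site.* This changes $q_h(e,s')$ but not $q_h(e)$. At that moment $w(e)=M^{-2}$, and the entries of $e$ lie in $[e^{-L},2]$. All openings together add at most $NH(L+1)/M^2\le1$.

*Planning.* Let $x=x_k$ and $x^\varepsilon=x+\varepsilon(q-x)$. Concavity and optimality give

$$
\eta\varepsilon\big(F_k(q)-F_k(x)\big)\le D_w(x^\varepsilon\|X)-D_w(x\|X).
$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$, to get $\eta(F_k(q)-F_k(x))\le\sum w\,(q-x)\ln(x/X)$. In particular, $x$ is positive wherever $q$ is. Since $\pi$ is arbitrary, every reachable site has $x(e)>0$. Replacing $X$ by $x$ changes $\Psi$ by

$$
-D_w(x\|X)-\sum w\,(q-x)\ln(x/X)\le-\eta\big(F_k(q)-F_k(x)\big).
$$

*Settling.* By (4) and the definition of $p_e^\dagger$, the change of the logarithmic terms cancels exactly against the change of the terms containing $\Xi$. By Lemma B.1, $\Psi$ falls by at least the increment of $G$.

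*Flooring.* The logarithmic terms do not increase. The mass grows by at most $HS^2A\,M^{-10}\le1/K$.

*Lifting and raising.* A lift multiplies the entries of $e$ by at least $3$ and adds at most $3$ to the mass. It therefore changes $\Psi$ by at most $3-w(e)q(e)$. At the matching raise, $w(e)X(e)\le7$ and every entry is at least $e^{-L}$. The raise adds at most

$$
\frac{w(e)}{3L}\big(X(e)+Lq(e)+2Lq(e)\big)\le1+w(e)q(e).
$$

So the pair adds at most $4$. A weight stays between $M^{-2}$ and $2M^{10}$, and hence is raised at most $\ln(2M^{12})/\ln(1+1/(3L))\le4L^2$ times in a phase.

Adding these bounds shows that the left side of (6) is at most $4+16NL^2\le\Gamma$.

It remains to bound the weights. An unvisited site has weight $M^{-2}$. For a visited site, (G2) provides a policy with $q^\pi(e)\ge M^{-2}$. For this policy, (6) gives $w(e)\le M^2(\Gamma+L+M^7K)\le M^{10}$. ∎

### B.4 Optimism and bounded wealth

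**Lemma B.3.** *Proposition 3.1(a) holds. Moreover, $\sum_{t\le k}\ln(1+\gamma_t^j)\le120NL^3$ for every bettor $j$ and every $k\le K$.*

*Proof.* Fix $\pi$, and consider sums of $F_t(q^\pi)-F_t(x_t)$. By (6) and $G\ge-L$, any initial segment of a phase with step size $\eta$ contributes at most $2\Gamma/\eta$. A completed phase has $G\ge5\Gamma$, so it contributes at most $-4\Gamma/\eta$.

If episode $k$ is in the first phase, the total is at most $2\Gamma/M^7\le M^{-4}$. Otherwise, the preceding phase had twice the current step size, so its contribution cancels that of the current phase. All earlier phases contribute negatively. This proves (a).

Since $F_t\in[0,1]$, completing a phase requires $\eta K\ge4\Gamma$. There are therefore at most $8\log_2M+2\le L$ phases. By (5), each contributes at most $G+\ln J\le5\Gamma+\frac12+L\le6\Gamma$ to $\sum_t\ln(1+\gamma_t^j)$. ∎

### B.5 Bounded wealth implies accuracy

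**Lemma B.4.** *Let $u$ be one of the bettors' sequences, and let $U_t=\sum_hu_t(e_{t,h})$. Then $\sum_{t\le k}\langle x_t,u_t\rangle\approx\sum_{t\le k}U_t$ for all $k\le K$.*

*Proof.* We use the following property of the grid $\Theta$. Let $0\le y\le2KH$ and $E\ge0$. Suppose that $\theta D\le O(NL^3+\theta^2Hy+|\theta|E)$ for all $\theta\in\Theta$. Then

$$
|D|=O\big(\sqrt{NHL^3y}+NL^3/\theta_{\max}+E\big). \tag{7}
$$

To see this, choose $\theta$ with the sign of $D$ and with modulus within a factor $2$ of $\min\{\theta_{\max},\sqrt{NL^3/(Hy)}\}$.

*Step-dependent model.* Put $y_t=\theta(U_t-\mu_t)$. For $|y|\le1/2$ we have $\ln(1+y)\ge y-y^2$ and $|\ln(1+y)|\le2|y|$. Hence $\ln(1+\gamma_t)\ge y_t/8-y_t^2/4$. Also $y_t^2\le\theta^2H(U_t+\mu_t)$. Lemma B.3 gives

$$
\theta\sum_{t\le k}(U_t-\mu_t)\le960NL^3+2\theta^2H\sum_{t\le k}(U_t+\mu_t).
$$

By (7), $\sum U_t\approx\sum\mu_t$. The mean of $\mu_t$ over the draw of the deterministic policy is $\langle x_t,u_t\rangle$. Lemma E.2 gives $\sum\mu_t\approx\sum\langle x_t,u_t\rangle$, which completes this case.

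*Stationary model.* Fix an episode and condition on its past. Write $q=q^{\pi_k}$ and $x=x_k$. Sites with $x(e)=0$ have $q(e)=0$ and are omitted. Put

$$
b(e)=\min\{2,\,4SL/n_k(e)\},\qquad \mathcal E=\langle q,b\rangle,\qquad \varrho=\theta^2H\langle x,u\rangle+|\theta|H^3\mathcal E .
$$

By (G1), $\big\|\sqrt{\tilde p_h(\cdot|e)}-\sqrt{p^\star(\cdot|e)}\big\|_2^2\le b(e)$. With $\beta_{e,h}=p^\star(\cdot|e)\psi_{e,h}$, it follows that

$$
|\beta_{e,h}|\le|\theta|H\sqrt{b(e)},\qquad p^\star(\cdot|e)\psi_{e,h}^2\le2\sigma_{e,h}^2+2\theta^2H^2b(e). \tag{8}
$$

We first show that $\mathbb E\gamma\ge\theta\langle q-x,u\rangle-O(\varrho)$ and $\mathbb E\gamma^2=O(\varrho)$, and then sum over episodes.

*(i) Occupancy measures.* Let $D_h=\|\sqrt{q_h}-\sqrt{x_h}\|_2$, so $D_1=0$. Both measures use the same policy, and taking marginals contracts Hellinger distance. The triangle inequality gives $D_{h+1}\le D_h+\big(\sum_eq_h(e)b(e)\big)^{1/2}$. By Cauchy–Schwarz,

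$$
\sum_hD_h^2\le H^2\mathcal E . \tag{9}
$$

*(ii) Second moments.* By orthogonality of martingale increments, $\sum_{e,h}x_h(e)\sigma_{e,h}^2$ is at most $\theta^2$ times the variance of $U$ under $(\pi_k,\tilde p)$. That variance is at most $H\langle x,u\rangle$. Use $q(e)\le2x(e)+2\sum_h\big(\sqrt{q_h(e)}-\sqrt{x_h(e)}\big)^2$, then (9), then $|\theta|H^2\le1$. This gives

$$
\sum_{e,h}q(e)\,\omega_{e,h}\sigma_{e,h}^2\le2\theta^2H\langle x,u\rangle+2\theta^2H^4\mathcal E=O(\varrho). \tag{10}
$$

For any functions $\chi_e$ on states, splitting into a martingale and its drift gives

$$
\mathbb E\Big(\sum_{h'}\chi_{e_{h'}}(s_{h'+1})\Big)^2\le2\sum_eq(e)\Big(p^\star(\cdot|e)\chi_e^2+H\big(p^\star(\cdot|e)\chi_e\big)^2\Big).
$$

Apply this to each $Y_{e,h}$. Apply it also to $Y$, with $\chi_e=\sum_h\omega_{e,h}\psi_{e,h}$ at open sites, and use Jensen's inequality. By (8) and (10), $\mathbb EW=O(\varrho)$ and $\mathbb EY^2=O(\varrho)$. Since $W\le3/64$, we have $\gamma^2\le2Y^2+W$, and so $\mathbb E\gamma^2=O(\varrho)$.

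*(iii) The mean.* The definition of $Y$ and telescoping of $V_h$ along the true trajectory give, respectively,

$$
\mathbb EY=\sum_{e\text{ open}}\sum_hq(e)\,\omega_{e,h}\beta_{e,h},\qquad \theta\langle q-x,u\rangle=\sum_{e,h}q_h(e)\beta_{e,h}.
$$

By (1) and Cauchy–Schwarz, $\sum_{s'}\underline p_k(s'|e)\ge1-2\sqrt{SL/n_k(e)}$. A closed site therefore has $b(e)\ge H^{-2}$, and so $\sqrt{b(e)}\le Hb(e)$. By (8), closed sites contribute at most $|\theta|H^2\mathcal E$ in absolute value to the second sum.

For open sites, we have $\sum_h|q(e)\omega_{e,h}-q_h(e)|\le2\sum_h|q_h(e)-x_h(e)|$. Since $b\le2$, we also have

$$
|q_h(e)-x_h(e)|\sqrt{b(e)}\le3\big(\sqrt{q_h(e)}-\sqrt{x_h(e)}\big)^2+q_h(e)b(e).
$$

By (8) and (9), the two sums differ by $O(|\theta|H^3\mathcal E)$. Hence $\mathbb E\gamma=\mathbb EY-3\,\mathbb EW\ge\theta\langle q-x,u\rangle-O(\varrho)$.

*(iv) Summation.* Apply Lemma E.2(a) to $-\ln(1+\gamma_t)$. Use $\ln(1+\gamma)\ge\gamma-\gamma^2$ and $|\ln(1+\gamma)|\le2|\gamma|$. With Lemma B.3, this yields

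$$
\theta\sum_{t\le k}\langle q^{\pi_t}-x_t,u_t\rangle\le O\Big(NL^3+\theta^2H\sum_{t\le k}\langle x_t,u_t\rangle+|\theta|H^3\sum_{t\le k}\mathcal E_t\Big).
$$

The conditional mean of $\sum_hb_t(e_{t,h})$ is $\mathcal E_t$. Lemmas E.2(b) and E.3 give $\sum_t\mathcal E_t=O(NH+NSL^2+HL)$, so $H^3\sum_t\mathcal E_t=O(T_0L^2)$. Also $NL^3/\theta_{\max}=O(T_0L^3)$. Now (7) gives $\sum\langle x_t,u_t\rangle\approx\sum\langle q^{\pi_t},u_t\rangle$, and Lemma E.2(b) gives $\sum\langle q^{\pi_t},u_t\rangle\approx\sum U_t$. ∎

*Proof of Proposition 3.1.* Part (a) is in Lemma B.3. For (b), let $u_t$ be $\underline c_{t,i}$ or $\overline c_{t,i}$. By (G1),

$$
\big(\sqrt{u_t(e)}-\sqrt{c_i^\star(e)}\big)^2\le\min\{1,\,4L/n_t(e)\}.
$$

The Euclidean triangle inequality and Lemma E.3 give

$$
\Big|\Big(\sum_{t\le k}U_t\Big)^{1/2}-\Big(\sum_{t\le k}\sum_hc_i^\star(e_{t,h})\Big)^{1/2}\Big|\le\sqrt{N(2H+4L^2)} .
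$$

Combining Lemma B.4, this bound, and two uses of Lemma E.2(b), we obtain

$$
\sum_{t\le k}\langle x_t,u_t\rangle\approx\sum_{t\le k}U_t\approx\sum_{t\le k}\sum_hc_i^\star(e_{t,h})\approx\sum_{t\le k}v_i(\pi_t)\approx C_{k,i}.
$$

The sum $\sum_{t\le k}z_{t,i}$ lies between the leftmost quantities for the two choices of $u$. This proves (b), for both the realized and the expected totals. ∎

### B.6 Final guarantee for the basic setting (Theorem 3.2)

**Lemma B.5.** *Let $\bar f:[0,H]^{d+1}\to[0,1]$ be continuous and concave, and let $\bar g\le1$ be continuous and convex. Suppose that $\bar g(v(\pi^\star))\le0$. Run BetRL with*

$$
F=\frac{\bar f+M^2(1-\bar g_+)}{1+M^2},\qquad \bar g_+=\max\{\bar g,0\}.
$$

*On the good event, $\bar z_k=\frac1k\sum_{t\le k}z_t$ satisfies $\bar f(\bar z_k)\ge\bar f(v(\pi^\star))-2M^{-2}$ and $\bar g(\bar z_k)\le2M^{-2}$.*

*Proof.* Proposition 3.1(a) and concavity of $F$ give

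$$
\bar f(\bar z_k)-M^2\bar g_+(\bar z_k)\ge\bar f(v(\pi^\star))-2M^{-2}.
$$

The first claim follows from $\bar g_+\ge0$, and the second from $0\le\bar f\le1$. ∎

*Proof of Theorem 3.2.* Take $\bar f(z)=z_0/H$ and $\bar g(z)=\max_{i\ge1}(z_i-\xi_i)/H$. Lemma B.5 gives $k\bar z_{k,0}\ge kv_0(\pi^\star)-1$ and $k\bar z_{k,i}\le k\xi_i+1$.

Now apply Proposition 3.1(b), with the smaller of the two totals under the square root. For resource $i$, this total is at most $k\xi_i+1$. For the reward, either $C_{k,0}\ge kv_0(\pi^\star)$ and there is nothing to prove, or this total is at most $kv_0(\pi^\star)$. The additive constants are absorbed by $\mathsf c$. ∎

## C Analysis: concave-convex setting (Section 4)

*Proof of Theorem 4.1.* Let $R_f=H\|\mathbf 1\|_f$ and $R_g=H\|\mathbf 1\|_g$. Lemma B.5 applies to

$$
\bar f=\frac{f-f(0)+R_f}{2R_f},\qquad \bar g=\frac g{R_g}.
$$

Since $4HK\le M^2$, it gives $f(\bar z_k)\ge f(v(\pi^\star))-\|\mathbf 1\|_f/k$ and $g(\bar z_k)\le\|\mathbf 1\|_g/k$.

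For large enough $\mathsf c$, Proposition 3.1(b) gives $|k\bar z_{k,i}-C_{k,i}|\le\Delta(C_{k,i})/2$, and also $1\le\Delta(C_{k,i})/2$. The Lipschitz property and monotonicity of the seminorms give both claims. ∎

## D Analysis: knapsack setting (Section 5)

### D.1 Upper bound (Theorem 5.1)

*Proof.* An episode consumes at most $H$ of each resource, so the stopping rule enforces the budgets. If $\epsilon\ge1$, the claimed bound is at least $\mathrm{OPT}$. Assume $\epsilon<1$.

Consider the run without the stopping rule, on the event of Theorem 3.2. The function $\Delta(y)/y$ is decreasing, so $\epsilon B_i\ge2\Delta(B_i)$. For every $k$ and $i\ge1$,

$$
C_{k,i}\le(1-\epsilon)B_i+\Delta(B_i)\le B_i-\Delta(B_i)\le B_i-H .
$$

Hence the stopping rule is never triggered on this event.

Occupancy measures form a convex set. Mixing an optimal policy with the null action shows that the tightened problem has total value between $(1-\epsilon)\mathrm{OPT}$ and $\mathrm{OPT}$. Theorem 3.2 gives $C_{K,0}\ge(1-\epsilon)\mathrm{OPT}-\Delta(\mathrm{OPT})$, which is the first claim. The stationary bound follows by substitution.

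For the step-dependent bound, let $y=\min\{B,\mathrm{OPT}\}$, which we may assume is positive. The regret is at most $\mathrm{OPT}\min\{1,3\Delta(y)/y\}$. Since $T_0=NH$, this is $O\big(\mathrm{OPT}\min\{1,\sqrt{NHL^3/y}\}\big)$. ∎

### D.2 Lower bound (Theorem 5.2)

We embed bandit instances in the style of Badanidiyuru et al. (2018) in a tree construction in the style of Domingues et al. (2021).

*Proof.* Let $\ell=2^r$ be the largest power of two with $2\ell+3\le S$. Then $\ell\ge S/5$ and $r+1\le H/6$. The MDP has a binary tree with root $s_0$ and $\ell$ leaves, and four absorbing states $(y,y')\in\{0,1\}^2$. At an internal node, two actions lead to its children. All other actions lead to $(0,0)$, which provides the null action.

An *arm* is a site at a leaf that moves to a random absorbing state. Only absorbing states generate reward or consumption.

- In the stationary model, every action at a leaf is an arm. The state $(y,y')$ gives reward $y$ and consumption $y'$ at each of the remaining $H'=H-r-1$ steps.
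- In the step-dependent model, let $H_0=\lfloor2H/3\rfloor$. Up to step $H_0$, one action stays at the leaf and the others are arms. After step $H_0$, every action stays at the leaf. Absorbing states give reward $y$ and consumption $y'$ only in the last $H'=H-H_0$ steps.

In both cases $H'\ge H/3$, there are $n\ge\max\{4,N/15\}$ reachable arms, and an episode pulls at most one of them. Put

$$
p=\frac R{KH'}\le\frac12,\qquad \rho=\frac B{KH'}\le\frac12,\qquad \varepsilon=\frac14\min\Big\{1,\sqrt{\frac{nH'}{\min\{B,R\}}}\Big\}.
$$

The bits $y$ and $y'$ are independent. We define a base instance in which all arms are ordinary, and an instance $j$ in which arm $j$ is special. Their means are as follows.

| Case | Ordinary arm | Special arm |
|---|---|---|
| $R\le B$ | $((1-\varepsilon)p,\ 0)$ | $(p,\ 0)$ |
| $R>B$ | $(p,\ (1+\varepsilon)\rho)$ | $(p,\ \rho)$ |

In instance $j$, always pulling $j$ is feasible in expectation and maximizes the reward. So $\mathrm{OPT}=R$.

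Let $\tau_j$ be the number of pulls of arm $j$. Choose $j$ with $\mathbb E_{\rm base}\tau_j\le K/n$. The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. By the chain rule,

$$
\mathrm{KL}(\mathbb P_{\rm base}\|\mathbb P_j)\le\frac Kn\cdot2\varepsilon^2\min\{p,\rho\}\le\frac18 .
$$

Pinsker's inequality gives $\mathbb E_j\tau_j\le K/n+K/4\le K/2$.

If $R\le B$, the expected reward is therefore at most $(1-\varepsilon/2)R$.

If $R>B$, let $\tau$ be the total number of pulls. The budget forces $H'\rho\,\mathbb E_j[(1+\varepsilon)\tau-\varepsilon\tau_j]\le B$. Hence

$$
\mathbb E_j\tau\le K\,\frac{1+\varepsilon/2}{1+\varepsilon}\le K(1-\varepsilon/4),
$$

and the expected reward is at most $(1-\varepsilon/4)R$.

In both cases the regret is at least $\varepsilon R/4$. Since $nH'\ge NH/45$, this is the claimed bound. ∎

## E Concentration tools

**Lemma E.1.** *Let $\hat y$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $y$. Then $|\sqrt{\hat y}-\sqrt y|\le\sqrt{L/n}$ with probability at least $1-2e^{-L}$.*

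*Proof.* The Chernoff–Hoeffding bound gives $n\,\mathrm{kl}(\hat y,y)\le L$ with this probability. Also $\mathrm{kl}(\hat y,y)\ge(\sqrt{\hat y}-\sqrt y)^2$. ∎

**Lemma E.2.** *Let $\mathbb E_t$ denote expectation given the history before episode $t$.*

*(a) If $A_t\in[-1,1]$ is adapted, then with probability at least $1-e^{-L}$, for all $k$,*

$$
\sum_{t\le k}(A_t-\mathbb E_tA_t)\le\sum_{t\le k}\mathbb E_tA_t^2+L .
$$

*(b) If $U_t\in[0,2H]$ is adapted, then outside at most $M$ events of probability at most $e^{-L}$ each, for all $k\le K$,*

$$
\Big|\sum_{t\le k}(U_t-\mathbb E_tU_t)\Big|=O\Big(\sqrt{HL\sum_{t\le k}\mathbb E_tU_t}+HL\Big).
$$

*Proof.* Since $e^a\le1+a+a^2$ on $[-1,1]$, the process $\exp\sum_{t\le k}(A_t-\mathbb E_tA_t-\mathbb E_tA_t^2)$ is a supermartingale. Ville's inequality gives (a). For (b), apply (a) to $\pm2^{-r}U_t/(2H)$ for $0\le r\le\lceil\log_2K\rceil$, use $U_t^2\le2HU_t$, and choose the best $r$. ∎

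**Lemma E.3.** *For every $\beta>0$, $\sum_{t\le K}\sum_h\min\{1,\beta/n_t(e_{t,h})\}\le N(2H+\beta L)$.*

*Proof.* The first $2H$ visits to a site contribute at most $2H$. At its $j$-th visit, with $j>2H$, the count is at least $j-H\ge j/2$. The remaining visits therefore contribute at most $2\beta\ln(KH)\le\beta L$. ∎
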